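# Multiscale Fisher Testing under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MultiFIT procedure of Gorsky and Ma (2022) looks for dependence between two random vectors by applying Fisher's exact test to $2\times2$ tables chosen in a coarse-to-fine search. Its finite-sample theory assumes that the vectors are independent. We remove this assumption without altering the search. Each $p$-value is replaced by the largest value it takes when at most one observation is deleted. We then correct for $KM$ tests, where $M$ is the number of tables actually tested and $K$ is an explicit factor, polylogarithmic in the sample size in fixed dimension. For every distribution and every sample size, the resulting confidence sets cover all tested odds ratios simultaneously. Their width is first-order optimal when $M$ grows faster than any power of $\log n$. A similar guarantee holds for any top-down search.

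Both modifications are needed. Without the deletion, the family-wise error rate can tend to one under any polylogarithmic correction. Without a factor $K$, the level can approach one even under independence, which contradicts the level guarantee stated by Gorsky and Ma. We also strengthen their selection theorem and derive a correct guarantee from it.

## 1 Introduction

In a large multivariate sample, rejecting independence is often easy, and the harder task is to say where the dependence lies. Kernel and permutation tests can now be made both fast and exactly valid (Schrab et al., 2022; Domingo-Enrich et al., 2025), but their guarantees concern the global hypothesis. Tests built on dyadic partitions give more detail. Zhang (2019) tests interactions between binary digits. Ma and Mao (2019) scan two scalar variables with Fisher's exact test, and Kang et al. (2026) give an asymptotic extension to conditional independence. For random vectors, Gorsky and Ma (2022), henceforth GM, proposed MultiFIT, which examines a region only if a table on a parent region looks promising. Berrett (2022) singles out the interpretability of its output as deserving further study.

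The main theorem of GM (their Theorem 2.2) states that, under independence, a table is independent of its own selection given its margins. Their Corollary 2.1 concludes that it suffices to correct for the tables that were tested. Two difficulties remain. First, the selected tables are of interest when independence fails, and the theorem does not cover that case. Second, the number of tested tables is random and can depend on the $p$-values being corrected. Ellis et al. (2020) study random denominators of this kind in another setting.

General methods for selective inference do not directly resolve these difficulties. Conditional inference (Fithian et al., 2014) needs the law of a table given its selection, which here involves nuisance parameters. Locally simultaneous inference (Zrnic and Fithian, 2024) corrects for all targets that could plausibly have been selected, and so gains little when the selection is unstable. Hierarchical testing with fixed weights (Meinshausen, 2008) pays for branches that are never visited. The top-down schedules of Bowers et al. (2026) require conditional validity and bounds on power.

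We seek a guarantee that (i) holds for every distribution at every sample size, (ii) applies to all tables selected by the unchanged search, and (iii) pays essentially only for those tables. Our main result provides one. In fixed dimension, it reduces the logarithm of the multiplicity correction from order $\log n$, the cost of correcting for every table, to $\log M+O(\log\log n)$. It uses no resampling or sample splitting and does not require the selection to be stable. We know of no earlier result with these properties.

The device of deleting one observation is old. It appears in the treatment of probands in genetics (Fisher, 1934) and in sample compression (Littlestone and Warmuth, 1986). The EASE score of Hosack et al. (2003) applies it to Fisher's test as a conservative adjustment. What is new here is that a single deletion absorbs the effect of an entire multiscale search, up to a polylogarithmic factor. Full proofs are in Supplement S1.

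## 2 Method

Section 2.1 sets up the tables and the search. Section 2.2 describes the corrected procedure, and Section 2.3 gives its theory.

### 2.1 Multiscale $2\times2$ tables

We observe $n$ i.i.d. copies of $(\mathbf X,\mathbf Y)$ with distribution $F$ on $\Omega=[0,1)^D$, where $D=D_x+D_y$. A *cuboid* is a product of dyadic intervals. If their lengths are $2^{-k_1},\dots,2^{-k_D}$, the cuboid has *levels* $\mathbf k=(k_1,\dots,k_D)$ and *resolution* $\sum_d k_d$. The cuboids with levels $\mathbf k$ partition $\Omega$ and form a *stratum*. The number of strata of resolution at most $R$ is
$$S=\binom{R+D}{D}.$$
A cuboid has $2D$ *halves*, obtained by bisecting one side, and $2^D$ *orthants*, obtained by bisecting every side. We write $n(A)$ for the number of observations in $A$.

The table $t=(A,i,j)$ bisects $A$ along $X_i$ and $Y_j$ into blocks $A^{00},A^{01},A^{10},A^{11}$, with counts $n_{00},n_{01},n_{10},n_{11}$. Its odds ratio, the reciprocal of the one in GM, is
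$$\theta_t=\frac{F(A^{00})F(A^{11})}{F(A^{01})F(A^{10})}.$$
Given the margins, $n_{00}$ has mass function $f_{\theta_t}$, where
$$f_\theta(k)\propto\binom{n_{0\cdot}}{k}\binom{n_{1\cdot}}{n_{\cdot0}-k}\theta^k .$$
For $\theta\in\{0,\infty\}$ we use the limiting point mass. If the odds ratio is $0/0$, the margins determine the table and we set $\theta_t=1$. The two-sided exact $p$-value $p_t(\theta)$ is the sum of those $f_\theta(k)$ that do not exceed $f_\theta(n_{00})$. Fisher's $p$-value is $p_t=p_t(1)$.

MultiFIT has parameters $p^*$ and $R^*\le R$. It selects every cuboid of resolution at most $R^*$ and tests all $D_xD_y$ tables on each selected cuboid. Whenever a tested table $(A,i,j)$ of resolution below $R$ has $p_t<p^*$, it selects the four halves of $A$ along $X_i$ and $Y_j$. The defaults are $p^*=(D_xD_y\log_2n)^{-1}$ and $R=\lfloor\log_2(n/10)\rfloor$.

Let $\mathcal C$ be the set of selected cuboids and $\mathcal C_{\mathbf k}$ its part in stratum $\mathbf k$. The number of tested tables is $M=D_xD_y|\mathcal C|$.

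### 2.2 A delete-one correction for MultiFIT

For $\alpha\in(0,1)$, put
$$x=D(R+2)+\log(4/\alpha),\qquad K=1200\,D\,8^D S^2x^3 .$$
Suppose that $\alpha$ is fixed and $R\le\log_2 n$. Then $K=O\{(\log n)^{2D+3}\}$ for fixed $D$, and $K=n^{o(1)}$ whenever $D=o(\log n)$. The procedure has three steps.

1. **Search.** Run MultiFIT with any $p^*$, $R^*$ and $R$.
2. **Deletion.** For each tested table, let $\bar p_t(\theta)$ be the largest exact $p$-value among the observed table and the at most four tables obtained by lowering one positive count by one.
3. **Multiple testing control.** Report $I_t=\{\theta:\bar p_t(\theta)>\alpha/(KM)\}$, and reject $\theta_t=1$ if $1\notin I_t$.

Other analyses of the selected cuboids can be corrected in the same way. A *local $p$-value* is a measurable function $q_A\in[0,1]$ of the unordered observations in $A$, equal to 1 if there are none. We require $\Pr(q_A\le u)\le u$ for all $u$, under i.i.d. samples of any size from $F(\cdot\mid A)$. Write $\bar q_A$ for its largest value after deleting at most one observation.

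### 2.3 Finite-sample validity and large-sample optimality

Our main result places no condition on $F$.

**Theorem 2.1.** *For every $F$, $n$, $p^*$, $R^*$ and $R$,*
$$\Pr(\theta_t\in I_t\text{ for every tested table }t)\ge1-\alpha .$$
*In particular, Step 3 strongly controls the family-wise error rate. More generally, for any local $p$-values,*
$$\Pr\{\bar q_A\le\alpha/(K|\mathcal C|)\text{ for some }A\in\mathcal C\}\le\alpha .$$

*Sketch of Proof for Theorem 2.1.* When the search selects a cuboid $B$, it has used no information about the inside of $B$ beyond the orthant counts. Call $A\subseteq B$ hidden if it carries a small share of each orthant and contains no observation from an orthant of small mass. The orthant counts then change the likelihood of the data in $A$ by at most a constant factor. This is akin to the limits on adaptive sensing in Arias-Castro et al. (2013).

Every selected $A$ stops being hidden at some step on the way down. It may acquire a large share of an orthant, which only polylogarithmically many cuboids can do at each step. Otherwise it contains an observation from an orthant of small mass. Such observations are few, each lies in only $S$ cuboids, and deleting the observation removes the bias that it caused.

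The argument extends beyond MultiFIT. A *top-down search with budget $m$* starts from $\Omega$ and selects at most $m$ cuboids in all, one at a time. Each new cuboid is a half of an earlier one and has resolution at most $R$. Each decision may be any function of the tables on the cuboids selected so far.

**Theorem 2.2.** *For every top-down search with budget $m$, Theorem 2.1 holds with $K|\mathcal C|$ replaced by $K_m=600\,m(m+1)^{3D}Sx^3$, and with $KM$ replaced by $D_xD_yK_m$.*

This covers the approximate version of MultiFIT, which keeps a fixed number of the most significant cuboids at each resolution. GM note that their finite-sample theory does not apply to it. For fixed $D$ and $R^*$ it has $m=O(R)$, so the entire correction is polylogarithmic.

In two cases no deletion is needed, and the selection theorem of GM has an exact extension.

**Theorem 2.3.** *Let $A$ belong to stratum $\mathbf k$, and suppose one of the following holds:*

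*(i) $t=(A,i,j)$, and $\mathbf X$ and $\mathbf Y$ are independent under $F(\cdot\mid A)$;*

*(ii) $F$ is arbitrary and $t=(A',i,j)$, where $A'$ is one of the $2^{D-2}$ cuboids obtained by bisecting $A$ along every coordinate other than $X_i$ and $Y_j$.*

*Then, given its margins, the table $t$ is independent of the whole set $\mathcal C_{\mathbf k}$ and follows $f_{\theta_t}$.*

Case (i) contains Theorem 2.2 of GM. It assumes independence only inside $A$, and it gives independence from all selections in the stratum. The second feature permits a random denominator, if the correction is made stratum by stratum as in Ma and Mao (2019).

**Corollary 2.1.** *Flag $A\in\mathcal C_{\mathbf k}$ if one of its tables has $p_t\le\alpha/(SD_xD_y|\mathcal C_{\mathbf k}|)$. For every $F$, the probability of flagging a cuboid within which $\mathbf X$ and $\mathbf Y$ are independent is at most $\alpha$. The same therefore holds for the threshold $\alpha/(SM)$.*

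Our last result in this section concerns the width of $I_t$. For a table with positive counts, let $\hat\theta_t$ be the sample odds ratio and $\hat v_t=(\sum_{a,b}1/n_{ab})^{-1}$. Define $v_t$ in the same way from the expected counts.

**Theorem 2.4 (Large-sample optimality).**

*(i) Fix $D$ and $\alpha$, and let $R\le\log_2n$. Along any sequence of outcomes and tested tables with $\log M/\log\log n\to\infty$ and $\hat v_t/\log M\to\infty$,*
$$\sup_{\theta\in I_t}|\log\theta-\log\hat\theta_t|\le\{1+o(1)\}\sqrt{2\log M/\hat v_t}.$$

*(ii) Consider $J\to\infty$ tables on disjoint cuboids, and distributions $F_0$ under which $\min_tv_t/\log J\to\infty$. For each $\epsilon\in(0,1)$ there are distributions $F_t$ such that*
$$\log\theta_t(F_t)-\log\theta_t(F_0)=\{1-\epsilon+o(1)\}\sqrt{2\log J/v_t}$$
*and the following holds. Any method with simultaneous coverage $1-\alpha$ under $F_0$ excludes $\theta_t(F_0)$ with $F_t$-probability at most $\alpha+o(1)$, on average over $t$.*

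The width in (i) is, to first order, that of Bonferroni's correction for $M$ tables fixed in advance. By (ii), no method can improve the constant uniformly. For example, take $F_0$ uniform and $R^*=R=\lfloor\frac12\log_2n\rfloor$, so that a single stratum supplies $J=M^{1-o(1)}$ tested tables. Correcting for all tables up to the default $R$ would put $\log n$ in place of $\log M$.

### 2.4 Practical considerations

The deletion costs at most five exact tests per table. The constant $K$, however, is large. At realistic sample sizes $KM$ exceeds the total number of tables, so Theorems 2.1 and 2.2 improve the order of the correction and not its numerical value.

For routine use we recommend Corollary 2.1. It is never more severe than dividing $\alpha$ equally among the strata and then among all tables in each stratum. As in the theory of GM, all our results take the dyadic partitions as fixed in advance.

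## 3 Examples

### 3.1 The deletion is necessary

**Theorem 3.1.** *Let $D_x=D_y=2$, fix $R^*$, and use the default $p^*$ and $R$. There are distributions $F_n$ under which, with probability tending to one, $M\le(\log n)^6$ and some tested table has*
$$\theta_t=1\qquad\text{and}\qquad p_t\le n^{-1/(25\log\log n)} .$$

Ordinary Fisher $p$-values therefore give a false rejection with probability tending to one, under any correction polynomial in $M$ and $\log n$. In the construction, $Y_1$ is independent of $\mathbf X$. The coordinate $Y_2$ marks a few observations in which rare values of $\mathbf X$ and $Y_1$ coincide. The search follows one of them to a cuboid where the coincidence looks highly significant.

### 3.2 An additional factor is necessary

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.2.** *Let $R^*=0$, $R=1$ and $D_y=1$. Fix $\alpha,p^*,\delta\in(0,1)$, put $c=\Phi^{-1}(1-p^*/2)$, and let $0\le\gamma<\{(1-\delta)/(1+2\delta)\}^2$. There are distributions with $D_x=2m$, under which $\mathbf X$ and $Y$ are independent, such that*
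$$\liminf_{m\to\infty}\liminf_{n\to\infty}\Pr\{p_t\le\alpha/(D^\gamma M)\text{ for some tested }t\}\ge2\Phi(\delta c)-1 .$$
*The same holds for $\bar p_t(1)$.*

Letting $\delta\to1$ shows that Bonferroni's or Holm's correction over the tested tables has worst-case level at least $1-p^*$. This applies to both the holistic and the resolution-specific strategy of GM. Their Theorem 2.2 is correct, but the level claim in their Corollary 2.1 fails for these corrections.

Taking $\delta$ small and then $p^*$ small shows that our Corollary 2.1 is nearly sharp at $R=1$. Its factor $S=D+1$ cannot be replaced by $D^\gamma$ for any $\gamma<1$, uniformly in $p^*$.

This example keeps $p^*$ fixed as the dimension grows. The default threshold prevents such a large violation under independence. Indeed, let $M_0\le M$ count the tables of resolution at most $R^*$. If $4D_xD_yp^*<1$, Theorem 2.3 bounds the level of the holistic Bonferroni test by $\alpha E(M)/M_0\le\alpha/(1-4D_xD_yp^*)$.

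## 4 Conclusion

The finite-sample theory of MultiFIT extends from independence to every distribution, and from testing to simultaneous confidence sets. In fixed dimension the price is one observation per table and a polylogarithmic factor. We have not determined the smallest valid $K$. A much smaller constant would make Theorem 2.1 useful at moderate sample sizes.

## References

Arias-Castro, E., Candès, E. J., and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 59:472–481.

Berrett, T. B. (2022). Discussion of 'Multi-scale Fisher's independence test for multivariate dependence'. arXiv:2205.00992.

Bowers, J., Kim, D., and Chen, N. (2026). Detecting where effects occur by testing hypotheses in order. arXiv:2602.21068.

Domingo-Enrich, C., Dwivedi, R., and Mackey, L. (2025). Cheap permutation testing. arXiv:2502.07672.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.*, 29:124–152.

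Dümbgen, L. and Wellner, J. A. (2020). The density ratio of Poisson binomial versus Poisson distributions. *Statist. Probab. Lett.*, 165:108862.

Ellis, J. L., Pecanka, J., and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics*, 21:e65–e79.

Fisher, R. A. (1934). The effect of methods of ascertainment upon the estimation of frequencies. *Ann. Eugenics*, 6:13–25.

Fithian, W., Sun, D., and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Gorsky, S. and Ma, L. (2022). Multi-scale Fisher's independence test for multivariate dependence. *Biometrika*, 109:569–587. Theorem numbers follow arXiv:1806.06777.

Hosack, D. A., Dennis, G., Sherman, B. T., Lane, H. C., and Lempicki, R. A. (2003). Identifying biological themes within lists of genes with EASE. *Genome Biol.*, 4:R70.

Kang, G., Mao, J., and Ma, L. (2026). Multiscale Cochran–Mantel–Haenszel scanning for conditional dependency. arXiv:2604.19177.

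Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Ma, L. and Mao, J. (2019). Fisher exact scanning for dependency. *J. Amer. Statist. Assoc.*, 114:245–258.

Meinshausen, N. (2008). Hierarchical testing of variable importance. *Biometrika*, 95:265–278.

Schrab, A., Jitkrittum, W., Szabó, Z., Sejdinovic, D., and Gretton, A. (2022). Discussion of 'Multi-scale Fisher's independence test for multivariate dependence'. *Biometrika*, 109:597–603.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36:299–303.

Zhang, K. (2019). BET on independence. *J. Amer. Statist. Assoc.*, 114:1620–1637.

Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *Ann. Statist.*, 52:1227–1253.

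# Supplementary Material

## S1 Technical proofs

We prove four lemmas and then the theorems in order. Write $\mu=nF$, and let $\Xi_A$ be the multiset of observations in $A$. Let $\Pi_A$ be the law of a Poisson process on $A$ with intensity $\mu$. We set $F(A\mid O)=0$ when $F(O)=0$.

**Lemma S1.1.** *The set $\mathcal C_{\mathbf k}$ is a function of the counts of the halves of the cuboids in stratum $\mathbf k$. Hence it is also a function of their orthant counts.*

*Proof.* Order levels coordinatewise. Selection in the strata with levels at most $\mathbf k$ is decided by tables $(B,i,j)$ for which the halves of $B$ along $X_i$, or those along $Y_j$, have levels at most $\mathbf k$. The blocks of such a table have levels at most $\mathbf k+\mathbf e_d$ for some coordinate vector $\mathbf e_d$. They are therefore unions of halves of cuboids in stratum $\mathbf k$. ∎

Let $\mathcal E$ be the event that $|\sqrt{n(B)}-\sqrt{\mu(B)}|\le\sqrt x$ for every cuboid $B$ whose levels are all at most $R+1$.

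**Lemma S1.2.** $\Pr(\mathcal E^c)\le\alpha/2$.

*Proof.* A binomial variable with mean $\nu$ obeys the Poisson Chernoff bounds in both tails. Their exponent at $k$ is $k\log(k/\nu)-k+\nu\ge(\sqrt k-\sqrt\nu)^2$. So each cuboid fails with probability at most $2e^{-x}$. There are fewer than $2^{D(R+2)}$ of them. ∎

**Definition S1.1.** Fix an integer $g\ge1$ and put $\lambda=50g^2x^3$. A *view* $\mathcal V$ is a family of at most $g$ disjoint cuboids whose levels are all at most $R+1$. A cuboid $A$ of resolution at most $R$ is *exposed* in $\mathcal V$ if, for some $O\in\mathcal V$, either

- (a) $F(A\mid O)>1/\lambda$, or
- (b) $\mu(O)<\lambda$ and $n(A\cap O)\ge1$.

Otherwise $A$ is *hidden* in $\mathcal V$. Both properties depend on the data only through $\Xi_A$.

The next lemma shows that the counts in a view say little about a hidden cuboid.

**Lemma S1.3.** *Let $\mathcal V$ be a view covering $A$. Let $\mathcal G$ be generated by the counts on a finite partition of $\Omega$ that includes the members of $\mathcal V$. For every measurable set $H$ of configurations,*
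$$\Pr(\Xi_A\in H,\ A\text{ is hidden in }\mathcal V,\ \mathcal E\mid\mathcal G)\le e\,\Pi_A(H).$$

*Proof.* We may assume that (a) fails for every $O\in\mathcal V$, and we ignore those $O$ with $F(A\cap O)=0$. For each remaining $O$ write
$$N=n(O),\quad k=n(A\cap O),\quad \mu_O=\mu(O),\quad \pi=F(A\mid O)\le1/\lambda,\quad \nu=\pi\mu_O .$$

Given $\mathcal G$, the counts $k$ are independent $\mathrm{Bin}(N,\pi)$ variables. Under $\Pi_A$ they are independent $\mathrm{Poisson}(\nu)$ variables. Under both laws, given these counts, the points are drawn independently from the distributions $F(\cdot\mid A\cap O)$. The conditional law of $\Xi_A$ therefore has density $\prod_Or_O$ with respect to $\Pi_A$. Here $r_O=0$ if $k>N$, and for $k\le N$ with $N\ge1$,
$$\log r_O=\sum_{i=0}^{k-1}\varphi(i)+N\log(1-\pi)+k\log\frac N{\mu_O}+\nu,\qquad \varphi(s)=\log\frac{1-s/N}{1-\pi}.$$

The function $\varphi$ is decreasing and vanishes at $N\pi$. Hence
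$$\sum_{i<k}\varphi(i)\le\varphi(0)+\int_0^{N\pi}\varphi(s)\,ds=-(N+1)\log(1-\pi)-N\pi .$$
This is the known bound on the binomial-to-Poisson density ratio; see Dümbgen and Wellner (2020). Using $\log y\le y-1$ and $-\log(1-\pi)\le2/\lambda$, we obtain
$$\log r_O\le\frac2\lambda+\frac{(k-\nu)(N-\mu_O)}{\mu_O}.\tag{S1}$$
This also holds for $N=0$, when $\log r_O=\nu$.

Now suppose that $A$ is hidden and that the inequalities defining $\mathcal E$ hold for the cuboids $O$ and $A\cap O$.

If $\mu_O<\lambda$, then $k=0$. The last term of (S1) is then
$$\pi(\mu_O-N)\le2\pi\sqrt{\mu_Ox}\le2\sqrt{x/\lambda}.$$

If $\mu_O\ge\lambda$, then, since $4\le x\le\lambda$,
$$|N-\mu_O|\le2\sqrt{\mu_Ox}+x\le3\sqrt{\mu_Ox},\qquad |k-\nu|\le2\sqrt{\nu x}+x\le2x\sqrt{\mu_O/\lambda}.$$
The last term of (S1) is then at most $6\sqrt{x^3/\lambda}$.

In both cases $\log r_O\le7\sqrt{x^3/\lambda}\le1/g$. The density is thus at most $e$ on the event in question. ∎

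The last lemma shows that few exposed cuboids have a small $\bar q_A$. This is where the deletion is used.

**Lemma S1.4.** *For every view $\mathcal V$ and every $u>0$,*
$$\sum_A\Pi_A(A\text{ is exposed in }\mathcal V,\ \bar q_A\le u)\le2gS\lambda u,$$
*where the sum is over the cuboids of resolution at most $R$. The same bound holds with $\Pi_A$ replaced by the actual law of $\Xi_A$.*

*Proof.* Under either law the points in $A$ are i.i.d. given their number, so $q_A\le u$ has probability at most $u$. Fix $O\in\mathcal V$. Each stratum is a partition, so $\sum_AF(A\mid O)\le S$.

At most $S\lambda$ cuboids satisfy (a) for this $O$. Since $\bar q_A\ge q_A$, they contribute at most $S\lambda u$.

Suppose instead that (b) holds and $\bar q_A\le u$. Then some observation $z\in A\cap O$ has $q_A(\Xi_A-z)\le u$, where $\Xi_A-z$ denotes the removal of $z$. The expected number of such observations is at most $\mu(A\cap O)u$. For the actual sample, this holds because the other $n-1$ observations are independent of $z$. Under $\Pi_A$, it follows from the Mecke equation (Last and Penrose, 2017, Theorem 4.1), which states that for measurable $h\ge0$,
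$$E\sum_{z\in\Xi_A}h(z,\Xi_A-z)=\int_A Eh(z,\Xi_A)\,\mu(dz).$$
Case (b) therefore contributes at most $S\mu(O)u\le S\lambda u$. Summing over $O$ completes the proof. ∎

**Proof of Theorem 2.1.** Take $g=2^D$, and let $\mathcal O(B)$ be the view formed by the orthants of $B$. We first prove the statement for local $p$-values.

Suppose that $A\in\mathcal C$ has $\bar q_A\le\alpha/(K|\mathcal C|)$. Then $A$ contains an observation, so almost surely $F(A)>0$ and $A$ is exposed in $\mathcal O(A)$. There is a chain $\Omega=B_0\supset\dots\supset B_r=A$ of selected cuboids, each a half of the preceding one. By considering the first view along this chain in which $A$ is exposed, we see that one of two cases occurs.

*Case 1: $A$ is exposed in $\mathcal O(\Omega)$.* By Lemma S1.4 with $u=\alpha/K$, such an $A$ exists with probability at most $2gS\lambda\alpha/K$.

*Case 2: for some $B\in\mathcal C$ and some half $B'\supseteq A$ of $B$, the cuboid $A$ is hidden in $\mathcal O(B)$ and exposed in $\mathcal O(B')$.* Fix a stratum $\mathbf k$, and let $\mathcal G$ be generated by the orthant counts of its cuboids. By Lemma S1.1, conditioning on $\mathcal G$ fixes $\mathcal C_{\mathbf k}$. If this set is nonempty, put
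$$u=\frac{\alpha}{K|\mathcal C_{\mathbf k}|}\ge\frac{\alpha}{K|\mathcal C|}.$$
Fix $B\in\mathcal C_{\mathbf k}$ and a half $B'$ of resolution at most $R$. For each $A\subseteq B'$, apply Lemma S1.3 with $\mathcal V=\mathcal O(B)$ and
$$H=\{A\text{ is exposed in }\mathcal O(B'),\ \bar q_A\le u\}.$$
Then sum over $A$ using Lemma S1.4. Given $\mathcal G$, the probability that $\mathcal E$ holds and Case 2 occurs for the pair $(B,B')$ is at most $2egS\lambda u$.

There are at most $2D|\mathcal C_{\mathbf k}|$ such pairs, so the random factor $|\mathcal C_{\mathbf k}|$ cancels. We take expectations, sum over the $S$ strata, and add Case 1 and Lemma S1.2. The total probability is at most
$$\frac\alpha2+(1+2eDS)\frac{2gS\lambda\alpha}K\le\frac\alpha2+\frac{600\,D\,8^DS^2x^3}{K}\,\alpha=\alpha,$$
where we used $1+2eDS\le6DS$.

For the odds ratios, take $q_A=\min\{1,D_xD_y\min_tp_t(\theta_t)\}$, with $t$ ranging over the tables on $A$. This is a local $p$-value. If $\theta_t\notin I_t$ for a table on $A$, then $\bar q_A\le D_xD_y\,\bar p_t(\theta_t)\le\alpha/(K|\mathcal C|)$. ∎

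**Proof of Theorem 2.2.** Let $B_1=\Omega,B_2,\dots$ be the selected cuboids. Cut each coordinate axis at the midpoints of the corresponding sides of $B_1,\dots,B_l$, and let $\mathcal V_l$ be the resulting product partition. Every dyadic ancestor of one of these sides is a side of an earlier cuboid. The pieces are therefore dyadic, and $\mathcal V_l$ is a view with $g=(m+1)^D$.

The cuboid $B_l$ is a union of members of $\mathcal V_l$, so it is exposed in $\mathcal V_l$ if it has positive mass. A selected cuboid of positive mass is thus either exposed in the fixed view $\mathcal V_1$, or hidden in $\mathcal V_l$ and exposed in $\mathcal V_{l+1}$ for some $l<m$.

Fix $l$ and a possible value of $(B_1,\dots,B_{l+1})$. This fixes both views. The event that the search produces this value is a function of the counts on $\mathcal V_l$. Condition on these counts and apply Lemmas S1.3 and S1.4 as above, with $u=\alpha/K_m$. For each $l$, the events corresponding to different values are disjoint. The error probability is therefore at most
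$$\alpha/2+\{1+e(m-1)\}\,2gS\lambda u\le\alpha/2+300\,mg^3Sx^3u=\alpha .$$
The statement for odds ratios follows as before. ∎

**Proof of Theorem 2.3.** In case (i), condition on which observations fall in $A$, on all the others, on the $\mathbf X$-values in $A$, and on the multiset of $\mathbf Y$-values in $A$. This fixes the margins of $t$ and, by Lemma S1.1, the set $\mathcal C_{\mathbf k}$. By independence within $A$, the $\mathbf Y$-values are matched to the $\mathbf X$-values uniformly at random. So $n_{00}$ has conditional law $f_1$, which depends only on the margins.

In case (ii), condition on the observations outside $A'$ and on the margins of $t$. Then $n_{00}$ has law $f_{\theta_t}$. Each half of $A$ meets $A'$ in a row of $t$, a column of $t$, all of $A'$, or not at all. The conditioning therefore fixes the counts in Lemma S1.1, and hence fixes $\mathcal C_{\mathbf k}$. ∎

**Proof of Corollary 2.1.** Given $\mathcal C_{\mathbf k}$, the $p$-values on cuboids of that stratum within which independence holds are valid, by Theorem 2.3(i). A union bound gives error probability at most $\alpha/S$ in each stratum. ∎

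**Proof of Theorem 2.4.** (i) Write the table as $(a,b,c,d)=(n_{00},n_{01},n_{10},n_{11})$. The mass function $f_\theta$ is log-concave. If $k_0$ is a mode and $k\ge k_0$, then $f_\theta(k+j)/f_\theta(k)\le f_\theta(k_0+j)/f_\theta(k_0)$ for $j\ge0$. So the tail starting at $k$ has mass at most $f_\theta(k)/f_\theta(k_0)$. The left tail is similar, and hence
$$p_t(\theta)\le2f_\theta(a)/\max_kf_\theta(k).$$

Every count is at least $\hat v_t$. For an integer $1\le h<\hat v_t$, the inequality $\log(1+y)\le y$ gives
$$\log\frac{f_\theta(a-h)}{f_\theta(a)}=\sum_{j=0}^{h-1}\log\frac{(a-j)(d-j)}{\theta(b+j+1)(c+j+1)}\ge h\log\frac{\hat\theta_t}\theta-\frac{h(h+1)}{2(\hat v_t-h)} .$$
Exchanging the columns gives the corresponding bound in the other direction. Put $y=\log(2KM/\alpha)=\{1+o(1)\}\log M$. Then $p_t(\theta)>\alpha/(KM)$ implies
$$|\log\theta-\log\hat\theta_t|\le\frac yh+\frac{h+1}{2(\hat v_t-h)}.$$
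With $h=\lceil\sqrt{2y\hat v_t}\rceil=o(\hat v_t)$, the right side is $\{1+o(1)\}\sqrt{2y/\hat v_t}$. Deleting one observation changes $\log\hat\theta_t$ and $\log\hat v_t$ by $O(1/\hat v_t)$, so the same asymptotic bound holds for $I_t$.

(ii) We use a standard mixture argument, as in Dümbgen and Spokoiny (2001). Put $z=(1-\epsilon)\sqrt{2\log J}$ and $dF_t=(1+\phi_t)\,dF_0$. On each block $C$ of $t$, let
$$\phi_t=\pm z\sqrt{v_t}/\{nF_0(C)\},$$
with the plus sign on the diagonal blocks. Elsewhere let $\phi_t=0$. Then
$$\int\phi_t\,dF_0=0,\qquad n\int\phi_t^2\,dF_0=z^2,\qquad |\phi_t|\le z/\sqrt{v_t}\to0 .$$
The log odds ratio increases by $\{1+o(1)\}z/\sqrt{v_t}$, as claimed.

Let $\Lambda_t$ be the likelihood ratio of the sample under $F_t$ against $F_0$. By Taylor expansion, uniformly in $t$,
$$E_0\Lambda_t^{1+\epsilon}\le\exp[\{1+o(1)\}\epsilon(1+\epsilon)z^2/2]=J^{\epsilon(1+\epsilon)(1-\epsilon)^2+o(1)} .$$
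Given the cuboid, if any, to which each observation belongs, the $\Lambda_t$ are independent with mean one. For independent centered variables and $1\le p\le2$, we have $E|\sum\xi_t|^p\le2\sum E|\xi_t|^p$ (von Bahr and Esseen, 1965). Hence
$$E_0\Big|J^{-1}\sum_t\Lambda_t-1\Big|^{1+\epsilon}\le2J^{-\epsilon}\big(1+\max_tE_0\Lambda_t^{1+\epsilon}\big)\to0 .$$
The average of the laws $F_t^n$ thus approaches $F_0^n$ in total variation. The event that some $\theta_t(F_0)$ is excluded has probability at most $\alpha$ under $F_0^n$, and so at most $\alpha+o(1)$ under that average. ∎

**Proof of Theorem 3.1.** Put
$$\eta=(\log n)^{-2},\qquad h=\Big\lfloor\frac{\log n}{8\log\log n}\Big\rfloor,\qquad L=2^h,\qquad s=\log\log n .$$

*The distribution.* Give the quadrants $00,11,01,10$ of the unit square the shares $1-\eta-\eta^2$, $\eta-\eta^2$, $\eta^2$, $\eta^2$ of the law of $\mathbf X$. Spread the mass uniformly within $00$ and $11$, and repeat the construction within $01$ and $10$. After $h$ generations there are $L$ *leaves*, each of mass $\eta^{2h}\ge n^{-1/2}$.

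Quadrant $10$ is reached by bisecting $X_1$ and then $X_2$, and quadrant $01$ in the opposite order. Each of these steps keeps a share $\eta$. Every leaf thus ends a path of $2h\le R$ such steps.

Within each leaf, put mass $s/(n\sqrt L)$ uniformly on the upper $X_1$-half and the rest uniformly on the lower half. Let $W$ be the union of these upper halves. Let $Y_1\ge1/2$ with probability $L^{-1/2}$, independently of $\mathbf X$. Call an observation *marked* if $\mathbf X\in W$ and $Y_1\ge1/2$, which has probability $s/n$. Let $Y_2\ge1/2$ exactly for marked observations. All later binary digits of $\mathbf Y$ are independent and fair.

With probability tending to one, the following all hold.

1. The number of marked observations is between $1$ and $2s$.
2. The counts of all rectangles on the paths, and the counts of $\{Y_1\ge1/2\}$ in all leaves, are within a factor 2 of their means. Indeed, there are $O(L)=n^{o(1)}$ such counts, each with mean at least $n^{1/2-o(1)}$.
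3. No leaf has three observations in its upper half. This fails with probability at most $L(s/\sqrt L)^3$.

*A false rejection.* Suppose that a cell of a table is occupied and has hypergeometric mean $w<1/2$. By Markov's inequality, the value zero has probability at least $1-w$ and is more likely than the observed value. Hence $p_t\le w$.

Follow the path to a leaf containing a marked observation. At each step, take the table that pairs the next bisection with $Y_2$. The marked observation lies in a row with share at most $4\eta$ and a column with total at most $2s$. So $p_t\le8s\eta<p^*$ for large $n$, and the search reaches the leaf.

The $(X_1,Y_1)$ table on that leaf has $\theta_t=1$, because $Y_1$ is independent of $\mathbf X$ and the cuboid restricts only $\mathbf X$. The marked observation lies in a row with total at most 2 and a column with share at most $4L^{-1/2}$. Thus $p_t\le8L^{-1/2}\le n^{-1/(25\log\log n)}$ for large $n$.

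*The size of the search.* Condition on the marked observations, and suppose there are at most $2s$. Call a cuboid a *seed* if it has resolution at most $R^*$, or if it is a half of a cuboid of resolution below $R$ that contains a marked observation. There are $O(Ss)$ seeds. Every selected cuboid is a seed, or is reached from one through tables containing only unmarked observations.

Let $F_0$ give $(\mathbf X,Y_1)$ the same law as above, with $Y_2$ independent and uniform on $[0,1/2)$. Then $\mathbf X$ and $\mathbf Y$ are independent under $F_0$. Relative to i.i.d. sampling from $F_0$, the unmarked observations have joint density at most $(1-s/n)^{-n}\le2\log n$.

Under $F_0$, apply Theorem 2.3(i), after rescaling, to a search started from one seed. The expected size of each generation is at most $16p^*\le1/2$ times that of the preceding one. The expected total is therefore at most 2. It follows that the conditional mean of $M$ is $O(Ss\log n)$. Since $S=O\{(\log n)^4\}$, Markov's inequality gives $M\le(\log n)^6$ with probability tending to one. ∎

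**Proof of Theorem 3.2.** Put $\tau=(1+2\delta)c/\sqrt{2\log m}$ and $\eta=\tau^2/(2+\tau^2)$. Let $\beta$ be a fair bit and let $e_d,e'_d$, for $d\le m$, be Bernoulli$(\eta)$ variables, all independent. The first binary digits of the $2m$ coordinates of $\mathbf X$ are
$$\xi_d=\beta(1-e_d),\qquad \xi'_d=\beta+(1-\beta)e'_d .$$
All later digits are independent and fair. Let $Y$ be uniform and independent of $\mathbf X$.

With $\sigma^2=\eta(1-\eta)/2$, the variables
$$\phi_0=2\beta-1,\qquad \phi_d=\beta(e_d-\eta)/\sigma,\qquad \psi_d=(1-\beta)(e'_d-\eta)/\sigma$$
are centered and orthonormal. Direct calculation gives
$$\xi_d-E\xi_d\propto\phi_0-\tau\phi_d,\qquad \xi'_d-E\xi'_d\propto\phi_0+\tau\psi_d,$$
$$(1-\xi_d)\{\xi'_l-E(\xi'_l\mid\xi_d=0)\}\propto\phi_d+(1+\tau^2)\psi_l+\tau\phi_0 .$$
The first line gives the row contrasts of the tables on $\Omega$. The second gives those of the tables on $\{\xi_d=0\}$ with rows $\xi'_l$.

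*The limit in $n$.* Fix $m$. Up to sign and an $o_P(1)$ term, the standardized count of each of these tables is $n^{-1/2}\sum_i w(\mathbf X_i)\,\mathrm{sign}(Y_i-1/2)$. Here the sum runs over the observations, and $w$ is the row contrast scaled to unit variance. By the central limit theorem, these statistics converge jointly to
$$G_d=\frac{Q-\tau U_d}{\sqrt{1+\tau^2}},\qquad G'_d=\frac{Q+\tau V_d}{\sqrt{1+\tau^2}},\qquad Z_{dl}=\frac{U_d+(1+\tau^2)V_l+\tau Q}{\sqrt{(1+\tau^2)(2+\tau^2)}},$$
where $Q$, the $U_d$ and the $V_d$ are independent standard normal variables.

By the local normal approximation to the hypergeometric law, a table with standardized count $Z$ has $p_t=2\Phi(-|Z|)+o_P(1)$. The same is true after one deletion. The limiting $p$-values have continuous laws and only finitely many thresholds are involved, so we may compute in the limit.

*The limit in $m$.* Work on the event $|Q|\le\delta c$, which has probability $2\Phi(\delta c)-1$. Put $\gamma_0=\{(1-\delta)/(1+2\delta)\}^2$. A table on $\Omega$ passes the threshold $p^*$ only if its $|U_d|$ or $|V_d|$ exceeds
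$$(1-\delta)c/\tau=\sqrt{2\gamma_0\log m}.$$
The expected number of such variables is at most $2m^{1-\gamma_0}$. Each passing table selects four cuboids, each with $2m$ tables. Hence $M=O_P(m^{2-\gamma_0})$.

Let $d$ maximize $U_d$ and let $l$ maximize $V_l$. Both maxima are $\{1+o_P(1)\}\sqrt{2\log m}$. Therefore $|G_d|\ge(1+\delta)c+o_P(1)$, and the cuboid $\{\xi_d=0\}$ is selected outside an event of vanishing probability. Moreover, $Z_{dl}=\{2+o_P(1)\}\sqrt{\log m}$, so the corresponding $p$-value is at most $m^{-2+o_P(1)}$. For this table,
$$D^\gamma Mp_t\le m^{\gamma-\gamma_0+o_P(1)},$$
which tends to zero in probability. ∎
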